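\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\ns}{\mathrm{ns}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Entangled Senders Can at Most Double the Jamming Threshold of a Gaussian Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ senders whose signals add up at one receiver, together with Gaussian noise and the signal of a power-limited jammer. The signals depend on a finite i.i.d.\ environmental state, of which each sender sees a part. Each sender has finitely many signals, and may invert its signal or stay silent. The senders share secret common randomness, finite-dimensional entanglement, or no-signalling correlations. The receiver shares nothing with them and does not know the state.

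For each resource we determine, without restricting the codes, the jamming power at which communication ceases. We prove that entanglement raises this threshold by at most a factor of two over common randomness, whatever the number of senders and the alphabet sizes. The factor two is optimal for every $K\geq2$, whereas the optimal factor for no-signalling correlations is $K$. For signals of unit power we determine the exact trade-off between the classical and the assisted thresholds. The upper bound comes from a Finner-type inequality, which we prove for all finite-dimensional quantum correlations.

Entanglement-enabled communication already occurs for two senders who use binary phase-shift keying and know their own carrier phases.
\end{abstract}

\section{Introduction}
How much more jamming can a classical network withstand when its transmitters are entangled? N\"otzel \cite{noetzel} asked whether the benefit of entanglement for classical communication systems admits any bound. We study this question for channels on which signals superpose, as they do in wireless transmission. Measured in tolerable jamming power, the answer is a factor of two, or $3$~dB.

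Entanglement between senders can enlarge the rate regions of interference channels \cite{quek} and multiple-access channels \cite{leditzky,seshadri,pereg}. The work \cite{noetzel} exhibited a jammed binary channel whose rate region is trivial with local correlations and nontrivial with entanglement. That separation concerns codes in which the environmental state is used only by modulators, which do not see the messages and whose outputs the jammer reads. More recently, Yao and Jafar obtained exponential and unbounded capacity ratios for multiple-access channels with causal state information \cite{yj-mac}, and activated a zero-error capacity \cite{yj-zero}. N\"otzel and Seitz \cite{ns} treat a jammed bosonic channel over which part of an entangled state is sent to the receiver.

These results rule out a bound for arbitrary channels. They leave open what happens when the senders' signals are simply added in Euclidean space. Can entanglement enable communication there, against all classical codes? If so, does the effect grow with the number of senders?

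A small example answers the first question. Two senders transmit amplitudes $a_1,a_2\in\{-1,0,1\}$ on the same carrier. In each channel use, independent uniform bits $e_1,e_2$ select the phases $\theta_1\in\{0,\frac\pi2\}$ and $\theta_2\in\{\frac\pi4,-\frac\pi4\}$ with which the two waves arrive. Each sender knows its own phase but cannot rotate its carrier. Since $\cos(\theta_1-\theta_2)=(-1)^{e_1e_2}/\sqrt2$, the mean received power is
\begin{align}\label{eq:example}
\E[a_1^2+a_2^2]+\sqrt2\,\E[(-1)^{e_1e_2}a_1a_2].
\end{align}
The interference term is the bias of the CHSH game \cite{chsh}. The maximum of \eqref{eq:example} is therefore $2+\frac1{\sqrt2}$ with common randomness, $3$ with entanglement \cite{tsirelson}, and $2+\sqrt2$ with no-signalling correlations \cite{pr}. We will prove that the largest received power is exactly the jamming threshold. Thus a jammer whose power lies strictly between $2+\frac1{\sqrt2}$ and $3$ defeats every classical code without observing anything, while entangled senders achieve positive rates.

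Our main concern is the second question. With independent signs, $K$ signals of unit power have total power $K$. In perfect alignment they have power $K^2$. When each sender knows only part of the environment, aligning the signals is a nonlocal game, and up to a factor $K$ is at stake. We show that no-signalling correlations can come arbitrarily close to this factor. Entanglement can come arbitrarily close to a factor of two, and no finite-dimensional state of any number of parties exceeds it.

For a single sender on the Gaussian arbitrarily varying channel, Csisz\'ar and Narayan \cite{cn} proved that the capacity is positive exactly when the sender has more power than the jammer. Our converse uses the same impersonation attack, which goes back to \cite{bbt}. The direct part needs a different code, because the senders hold independent messages and the receiver knows neither the environment nor their measurement outcomes. As in Ahlswede's elimination technique \cite{ahlswede}, the code transmits a short key which then protects the data.

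\begin{remark}
The origin of the factor two can be seen on a ring of senders in which neighbours share entangled pairs. Each sender divides its power between its two links. On each link two amplitudes add coherently, so the total power doubles. A larger gain would require many senders to agree on one fluctuating quantity, and monogamy of entanglement suggests that such a quantity is classical.

The general quantitative forms of monogamy in \cite{kkmtv,bh} deteriorate with the number of questions or with the local dimension, and neither is bounded here. We instead compare a top eigenvector with the product vector that has the largest overlap with it. This device is the argmax rounding that Jeronimo, Wu and Xu \cite{jwx} use for de Finetti theorems. We apply it without permutation symmetry, to arbitrary products of local observables. The resulting inequality has the form of Finner's inequality \cite{finner}, which Renou et al.\ \cite{renou} proved for quantum networks of independent bipartite sources. In the special case where the senders choose only signs, the smaller constant $\pi/2$ follows from Nesterov's bound on semidefinite relaxations \cite{nesterov}. Our examples show that this constant fails for larger signal sets.
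\end{remark}

\section{Notation and Definitions}
We write $[K]=\{1,\ldots,K\}$ and assume $K\geq2$. The Euclidean norm on $\R^D$ is $|\cdot|$, and $b_0,b_1,\ldots$ denote orthonormal vectors. For a sequence $s^n=(s_1,\ldots,s_n)$ of vectors, $|s^n|^2=\sum_\tau|s_\tau|^2$. Logarithms have base $2$. Boldface letters denote finite alphabets. For $Q$ a power of two, $\F_Q$ is the field with $Q$ elements and $\Tr:\F_Q\to\F_2$ is its trace.

\begin{definition}[Correlations]
A correlation is a conditional distribution $q(u|t)$ of outputs $u=(u_1,\ldots,u_K)$ given inputs $t=(t_1,\ldots,t_K)$, all from finite alphabets. It is a \emph{product} if it has the form $\prod_ir_i(u_i|t_i)$, and \emph{local} if it is a mixture of products. It is \emph{entangled} if
\begin{align*}
q(u|t)=\tr\big(\rho\,M^1_{t_1,u_1}\otimes\cdots\otimes M^K_{t_K,u_K}\big)
\end{align*}
for a state $\rho$ on a tensor product of finite-dimensional Hilbert spaces and POVMs $(M^i_{t_i,u_i})_{u_i}$. It is \emph{no-signalling} if, for every $I\subset[K]$, the distribution of $(u_i)_{i\in I}$ depends only on $(t_i)_{i\in I}$.
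\end{definition}

We call these three classes $\loc\subset\ent\subset\ns$ and let $*$ stand for any of them. Each class is convex. Each is also closed under local processing of inputs and outputs, and under running independent correlations in parallel.

\begin{definition}[Channel]\label{def:channel}
A Gaussian arbitrarily varying multiple-access channel (GAVMAC) is given by the following data.
\begin{enumerate}
\item A distribution of the environmental state $e=(e_0,e_1,\ldots,e_K)$ on a finite product set. Sender $i$ sees $e_i$, and no sender sees $e_0$.
\item Alphabets $\mathbf X_i$ of settings, and signal vectors $v_i(e,x_i)\in\R^D$.
\item A centred Gaussian vector $z\in\R^D$, possibly degenerate, with $\sigma^2:=\E|z|^2$.
\end{enumerate}
Sender $i$ inputs $u_i=(x_i,a_i)\in\mathbf X_i\times\{-1,0,1\}$, and the jammer inputs $s\in\R^D$. The receiver gets
\begin{align}\label{eq:channel}
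y=V+s+z,\qquad V:=\sum_{i=1}^Ka_iv_i(e,x_i).
\end{align}
States and noise vectors are mutually independent and identically distributed over time. We assume that every sender can be heard, in the sense that
\begin{align}\label{eq:Pi}
P_i:=\max_{x_i(\cdot)}\E\,|v_i(e,x_i(e_i))|^2>0.
\end{align}
The channel has \emph{unit power} if $|v_i(e,x_i)|=1$ for all $i,e,x_i$.
\end{definition}

Taking $v_i(e,x_i)=H_i(e)x_i$ with matrices $H_i(e)$ gives multi-antenna fading channels with finite constellations. The senders' observations of the fading may be noisy and correlated.

\begin{definition}[Code]
A $*$-code of length $n$ consists of message sets $\mathbf M_1,\ldots,\mathbf M_K$, a correlation of class $*$ with inputs $(m_i,e_i^n)$ and outputs $u_i^n$, and a measurable decoder that maps $y^n$ to a message tuple.
\end{definition}

Thus the senders may use their state information non-causally and jointly with their messages. The internal randomness of the correlation is not revealed to the receiver or the jammer.

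\begin{definition}[Jammers and rates]
A jammer of power $\Lambda\geq0$ knows the code and chooses a random $s^n$ with $|s^n|^2\leq n\Lambda$. A \emph{blind} jammer observes nothing. An \emph{informed} jammer first observes $e^n$ and all settings $x_1^n,\ldots,x_K^n$, but not the amplitudes.

A tuple $(R_1,\ldots,R_K)$ of non-negative rates is $*$-achievable against either type of jammer if there are $*$-codes with $\liminf_n\frac1n\log|\mathbf M_i|\geq R_i$ for all $i$ whose error probability tends to zero uniformly over jammers of that type. The error probability is averaged over independent uniform messages.
\end{definition}

\begin{definition}[Received power]
For a correlation $q$ with inputs $e_i$ and outputs $u_i$, let $\Pi(q):=\E|V|^2$ in a single channel use. Let $\Pi_*$ be the supremum of $\Pi(q)$ over the class $*$.
\end{definition}

\section{Results and Proof of Main Result}
Our main result identifies the three thresholds and determines how far apart they can be.

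\begin{theorem}\label{thm:main}
Let $K\geq2$. For GAVMACs as in Definition \ref{def:channel}:
\begin{enumerate}
\item If $\Lambda>\Pi_*$, only the zero tuple is $*$-achievable, even against blind jammers. If $\Lambda<\Pi_*$, some tuple $(R,\ldots,R)$ with $R>0$ is $*$-achievable, even against informed jammers.
\item The thresholds satisfy
\begin{align*}
\Pi_\ent\leq\Pi_\loc+\sum_{i=1}^KP_i\leq2\,\Pi_\loc,\qquad\Pi_\ns\leq K\,\Pi_\loc.
\end{align*}
\item Let the channel range over all unit-power GAVMACs with $K$ senders. The closure of the set of pairs $(\Pi_\loc,\Pi_\ent)$ is the triangle with vertices
\begin{align*}
(K,K),\quad(K,2K),\quad(K^2,K^2).
\end{align*}
The closure of the set of pairs $(\Pi_\loc,\Pi_\ns)$ is the triangle with vertices
\begin{align*}
(K,K),\quad(K,K^2),\quad(K^2,K^2).
\end{align*}
In particular, the factors $2$ and $K$ are optimal.
\end{enumerate}
\end{theorem}

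We derive the theorem from several auxiliary statements, which are proved in Section \ref{sec:proofs}. Statement 1) consists of the next two lemmas.

\begin{lemma}\label{lem:converse}
If $\Lambda>\Pi_*$, then for every $*$-code with $M=\prod_i|\mathbf M_i|$ message tuples some blind jammer causes an error with probability at least
\begin{align*}
\tfrac12\big((1-\Pi_*/\Lambda)^2-1/M\big).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:direct}
Let $q$ be no-signalling with $\Pi(q)>\Lambda$. Then some tuple $(R,\ldots,R)$ with $R>0$ is achievable against informed jammers, using only independent copies of $q$ and common randomness among the senders.
\end{lemma}

For statement 2) we need a constraint that every entangled correlation obeys. Fix input and output alphabets, and let $\Omega$ be the compact set of product correlations $r=(r_1,\ldots,r_K)$. Below, $\E_q$, $\E_r$ and $\Var_r$ refer to the outputs at a fixed input $t$.

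\begin{theorem}\label{thm:finner}
For every entangled correlation $q$ there is a probability measure $\mu$ on $\Omega$ such that, for all inputs $t$ and all real functions $f_1,\ldots,f_K$,
\begin{align}\label{eq:finner}
\E_q\prod_{i=1}^Kf_i(u_i)\leq\int\prod_{i=1}^K\big(\E_rf_i(u_i)^2\big)^{1/2}\,d\mu(r).
\end{align}
\end{theorem}

H\"older's inequality would give $K$-th moments on the right. The point of \eqref{eq:finner} is that second moments suffice for every $K$, at the price of a classical mixture. Expanding around constant functions gives the following consequence.

\begin{lemma}\label{lem:variance}
Let $q$ and $\mu$ be as in Theorem \ref{thm:finner}. For every input $t$ and every real function $G(u)=\sum_ig_i(u_i)$,
\begin{align}
\E_qG&=\int\E_rG\,d\mu(r),\label{eq:mean}\\
\E_qG^2&\leq\int\big(\E_rG^2+\Var_rG\big)\,d\mu(r).\label{eq:second}
\end{align}
\end{lemma}

To deduce statement 2), let $r$ be a product correlation for a GAVMAC. Let $\bar v_i(e)$ be the mean of $a_iv_i(e,x_i)$ under $r$ given $e$, and put
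\begin{align*}
\nu(r):=\sum_i\E\,|a_iv_i(e,x_i)-\bar v_i(e)|^2\leq\sum_iP_i.
\end{align*}
For each fixed $e$, every coordinate of $V$ has the form required by Lemma \ref{lem:variance}, and its summands are independent under $r$. We sum \eqref{eq:second} over the coordinates and average over $e$. This gives
\begin{align}\label{eq:key}
\Pi_\ent\leq\max_{r\in\Omega}\big(\Pi(r)+\nu(r)\big)\leq\Pi_\loc+\sum_iP_i.
\end{align}
The optimal settings in \eqref{eq:Pi}, sent with independent uniform signs, show that $\sum_iP_i\leq\Pi_\loc$. Finally, under a no-signalling correlation the distribution of $u_i$ depends only on $e_i$. Hence $\E|a_iv_i|^2\leq P_i$, and the Cauchy--Schwarz inequality gives $\Pi_\ns\leq K\sum_iP_i\leq K\Pi_\loc$. This proves statement 2).

Now assume unit power. Then $\sum_i\E|\bar v_i|^2+\nu(r)\leq K$, so that
\begin{align*}
\Pi(r)=\E\Big|\sum_i\bar v_i\Big|^2+\nu(r)\leq K\big(K-\nu(r)\big)+\nu(r).
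\end{align*}
Thus $\nu(r)\leq(K^2-\Pi(r))/(K-1)$. The function $x\mapsto x+(K^2-x)/(K-1)$ is non-decreasing, so \eqref{eq:key} yields
\begin{align*}
K\leq\Pi_\loc\leq\Pi_\ent\leq\Pi_\loc+\frac{K^2-\Pi_\loc}{K-1}.
\end{align*}
These inequalities describe the first triangle. The inequalities $K\leq\Pi_\loc\leq\Pi_\ns\leq K^2$ describe the second.

It remains to fill the triangles. The signals $v_i=b_i$ give the vertex $(K,K)$, and the signals $v_i=b_1$ give $(K^2,K^2)$. The other two vertices are limits of the following examples.

\begin{lemma}\label{lem:ring}
For every $K\geq2$ and $\delta>0$ there is a unit-power GAVMAC with $\Pi_\loc\leq K+\delta$ and $\Pi_\ent\geq2K$.
\end{lemma}

\begin{lemma}\label{lem:ns}
For every $K\geq2$ and $\delta>0$ there is a unit-power GAVMAC with $D=1$, $\Pi_\loc\leq K+\delta$ and $\Pi_\ns=K^2$.
\end{lemma}

Both sets of pairs are convex. Indeed, embed two channels in a common space $\R^D$, and let each sender choose a setting for both. Let the environment select one of the channels at random and announce its choice to all senders. Every $\Pi_*$ of the new channel is the corresponding average of the two old values. Statement 3) follows, and the proof of Theorem \ref{thm:main} is complete.

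\begin{remark}
The measure $\mu$ depends only on $q$. Hence a single local correlation $\int r\,d\mu(r)$ delivers at least half the power of $q$ for every choice of signal vectors and at every state $e$. By \eqref{eq:mean} it has the same one-sender marginals as $q$, so it also has the same expected cost for each sender, for any cost function of that sender's input and observation.
\end{remark}

\begin{remark}
Every two-party no-signalling correlation $q(x_1,x_2|e_1,e_2)$ that is not local enables communication over some GAVMAC. Let $e$ be uniform. By separation, some function $W(e,x_1,x_2)$ has a larger mean under $q$ than its maximal local mean $w$. After adding a constant and rescaling, $0\leq W\leq|\mathbf X_1|^{-1/2}$. Number the elements of $\mathbf X_1$ from $1$ and put $v_1=b_{x_1}$. Let $v_2$ be $\sum_xW(e,x,x_2)b_x$, completed to a unit vector by a multiple of $b_0$. With amplitudes $1$, the correlation $q$ delivers power $2+2\E_qW$, whereas $\Pi_\loc\leq2+2w$. Lemmas \ref{lem:converse} and \ref{lem:direct} apply to every $\Lambda$ strictly in between.
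\end{remark}

\section{Proofs of Auxiliary Statements}\label{sec:proofs}

\begin{IEEEproof}[Proof of Lemma \ref{lem:converse}]
Fix a time $\tau$. The messages and the states at all other times are independent of $e_\tau$. Regard them as common randomness, and discard all outputs except those at time $\tau$. This turns the encoder into a single-use correlation of class $*$. Hence $\E|V_\tau|^2\leq\Pi_*$. By Markov's inequality, the event $A=\{|V^n|^2\leq n\Lambda\}$ has probability at least $1-\Pi_*/\Lambda$.

The jammer simulates the messages, the environment and the encoder, and so obtains an independent copy $(m',V'^n)$ of $(m,V^n)$. Let $A'$ be the corresponding event. The jammer sends $V'^n$ if $A'$ occurs, and zero otherwise.

On $A\cap A'$ the output is $V^n+V'^n+z^n$, which is symmetric in the two copies. With $\hat m$ the decoded tuple, the events $A\cap A'\cap\{\hat m=m\}$ and $A\cap A'\cap\{\hat m=m'\}$ are therefore equally likely. Their probabilities sum to at most $\mathbb P(A)^2+1/M$. Consequently
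\begin{align*}
\mathbb P(\hat m\neq m)\geq\mathbb P(A)^2-\tfrac12\big(\mathbb P(A)^2+1/M\big),
\end{align*}
which gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:direct}]
The senders spend most of the time emitting a beacon at their full joint power. They interrupt it at positions determined by a common key, and the receiver finds the key by looking for the quietest positions. The key then tells the receiver where to find the data.

\emph{Parameters.} Write $\Pi=\Pi(q)$, $P=\min_iP_i$ and $v_{\max}=\sum_i\max_{e,x_i}|v_i(e,x_i)|$. Choose $\delta\in(0,1)$ and $\eta,\beta>0$ such that
\begin{align}\label{eq:parameters}
(1+\delta)\Lambda+4\eta<\Pi,\qquad\beta\Big(\frac{400K\Lambda}{\delta}+\sigma^2\Big)\leq\frac P4.
\end{align}
The receiver measures truncated energies $T(y)=\min\{|y|^2,B\}$. Let $\eps$ be a uniform sign. By Lemma \ref{lem:truncation} in the appendix, we can fix $B$ such that for all $s$ and all $|v|\leq v_{\max}$
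\begin{align}
\E T(\eps v+s+z)&\geq|v|^2+\sigma^2-\eta,\label{eq:T1}\\
\E T(\eps v+s+z)&\geq\E T(s+z)+|v|^2-\beta(|s|^2+\sigma^2).\label{eq:T2}
\end{align}
Next choose a power of two $Q$ so large that $\Pi/Q<\eta$ and that $L:=\lfloor\delta Q/(2K)\rfloor$ satisfies
\begin{align*}
L\geq\frac{\delta Q}{4K},\qquad LP^2\geq\max\{1600B^2,\,200v_{\max}^4\}.
\end{align*}
Put $N=Q+2KL$. Then $N\leq(1+\delta)Q$ and $N/L\leq8K/\delta$. Since $L<Q$, we can fix distinct nonzero $\F_2$-linear maps $\chi_1,\ldots,\chi_L:\F_Q\to\F_2$. On a uniform argument their values are uniform and pairwise independent.

\emph{Encoding.} Divide the block into $J=\lfloor n/N\rfloor$ frames of length $N$. The remaining positions are unused. Each frame contains $Q$ beacon positions, indexed by $\F_Q$. For each sender it also contains $2L$ data positions, indexed by $[L]\times\F_2$.

Fix $d\in\mathbb N$ and let $\xi_1,\xi_2,\ldots$ run cyclically through $\F_Q^d$. The common randomness consists of independent uniform signs $\eps_1,\ldots,\eps_n$ and a uniformly random affine map $k:\F_Q^d\to\F_Q$, the key. Its values at two distinct points are independent and uniform. Two distinct keys agree on at most a fraction $1/Q$ of the points.

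At every beacon position $\tau$ the senders use a fresh copy of $q$ and obtain outputs $(x_i,a_i)$. Put $\tilde V_\tau=\sum_ia_iv_i(e_\tau,x_i)$. In frame $j$ they input $(x_i,0)$ at the beacon position $k(\xi_j)$, and $(x_i,\eps_\tau a_i)$ at all other beacon positions.

By the Gilbert--Varshamov bound there is a binary code of length $J$ with minimum distance greater than $J/10$ and at least $2^{J/2}$ words. Sender $i$ maps its message to a word $(c_{i,1},\ldots,c_{i,J})$ of this code. At all data positions it uses the optimal setting from \eqref{eq:Pi}. In frame $j$ it transmits with amplitude $\eps_\tau$ at its own positions
\begin{align*}
\big(l,\ c_{i,j}+\chi_l(k(\xi_j))\big),\qquad l\in[L],
\end{align*}
and is silent at all other data positions.

\emph{A variance bound.} Let $\mathcal F$ be generated by the messages, $e^n$, all outputs of the copies of $q$, and $s^n$. The settings do not depend on the key or the signs. Hence the key, the signs and the noise are jointly independent of $\mathcal F$, for every informed jammer.

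Suppose that $W_j\in[0,1]$ is determined by $\mathcal F$, by $k(\xi_j)$, and by the signs and noise in frame $j$. Given $\mathcal F$, the variables $W_j$ and $W_{j'}$ are independent unless $\xi_j=\xi_{j'}$. Therefore
\begin{align}\label{eq:pairwise}
\Var\Big(\frac1J\sum_jW_j\,\Big|\,\mathcal F\Big)\leq Q^{-d}+\frac1J.
\end{align}
In what follows $d$ is fixed and $J\to\infty$. All estimates are uniform over jammers.

\emph{Decoding the key.} Let $y_{j,\kappa}$ be the output at beacon position $\kappa$ of frame $j$. The receiver chooses a key $k'$ that minimizes
\begin{align*}
S(k'):=\frac1J\sum_jT\big(y_{j,k'(\xi_j)}\big).
\end{align*}
For the true key, the senders are silent at all these positions, and each position is uniform within its beacon. Thus
\begin{align*}
\E[S(k)|\mathcal F]\leq\sigma^2+\frac{n\Lambda}{JQ}\leq\sigma^2+(1+\delta)\Lambda+o(1).
\end{align*}
By \eqref{eq:pairwise} and Chebyshev's inequality, $S(k)$ exceeds this bound by more than $\eta$ with probability at most $B^2\eta^{-2}Q^{-d}+o(1)$.

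Now fix the value of $k$ and a key $k'\neq k$. Given $\mathcal F$ and $k$, the summands of $S(k')$ are independent and bounded. By \eqref{eq:T1}, applied with $v=0$ where the keys agree, the conditional mean of $S(k')$ is at least
\begin{align*}
\sigma^2-\eta+\frac1J\sum_{j:\,k'(\xi_j)\neq k(\xi_j)}\big|\tilde V_{j,k'(\xi_j)}\big|^2.
\end{align*}
The variables $|\tilde V_\tau|^2$ are i.i.d.\ with mean $\Pi$. So the last term converges in probability to a limit of at least $(1-1/Q)\Pi>\Pi-\eta$. The number of keys does not depend on $J$. With probability $1-o(1)$, all wrong keys therefore satisfy $S(k')\geq\sigma^2+\Pi-3\eta$. By \eqref{eq:parameters}, the key is decoded incorrectly with probability at most $B^2\eta^{-2}Q^{-d}+o(1)$.

\emph{Decoding the data.} By the union bound it suffices to analyse a receiver that uses the true key. For sender $i$ and frame $j$, each value of $c_{i,j}$ specifies $L$ positions. The receiver chooses the value whose positions have the larger sum of truncated energies.

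Call the frame \emph{good} for sender $i$ if the jamming energy in it is at most $100N\Lambda$ and the average of $|v_i|^2$ over the sender's $2L$ data positions is at least $P/2$. This property is determined by $\mathcal F$. The first condition fails in at most $(J+1)/100$ frames. The second fails independently from frame to frame, with probability at most $2v_{\max}^4/(LP^2)\leq1/100$ by Chebyshev's inequality. With probability $1-o(1)$, at most $3J/100$ frames are not good.

In a good frame, let $\Delta_l$ be the truncated energy at the active position of pair $l$ minus that at its silent position. Given $\mathcal F$, either position is active with probability $\frac12$. So \eqref{eq:T2} and \eqref{eq:parameters} give
\begin{align*}
\E\Big[\sum_l\Delta_l\,\Big|\,\mathcal F\Big]\geq\frac{LP}2-\beta\big(50N\Lambda+L\sigma^2\big)\geq\frac{LP}4.
\end{align*}
The $\Delta_l$ are pairwise independent given $\mathcal F$, and $|\Delta_l|\leq B$. A wrong decision requires $\sum_l\Delta_l\leq0$. Its conditional probability is thus at most $16B^2/(LP^2)\leq1/100$.

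Apply \eqref{eq:pairwise} to the indicators of wrong decisions in good frames. Their number exceeds $2J/100$ with probability at most $10^4Q^{-d}+o(1)$. Outside these exceptional events at most $J/20$ bits are wrong, and the binary code corrects them.

Altogether, the error probability is at most
\begin{align*}
\big(B^2\eta^{-2}+10^4K\big)Q^{-d}+o(1).
\end{align*}
The frame length $N$ does not depend on $d$. Letting $d$ grow sufficiently slowly with $n$ proves the lemma with $R=1/(2N)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:finner}]
By Naimark dilation we may assume that the measurements defining $q$ are projective. For a test $\omega=(t,f_1,\ldots,f_K)$ define the Hermitian operators
\begin{align*}
A_{\omega,i}=\sum_{u_i}f_i(u_i)M^i_{t_i,u_i},\qquad A_\omega=\bigotimes_iA_{\omega,i}.
\end{align*}
The left side of \eqref{eq:finner} is $\tr(\rho A_\omega)$. Define a continuous function on $\Omega$ by
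\begin{align*}
\Gamma_\omega(r):=\prod_i\big(\E_rf_i^2\big)^{1/2}-\tr(\rho A_\omega).
\end{align*}
We first show that every finite combination $\sum_\omega c_\omega\Gamma_\omega$ with $c_\omega\geq0$ is non-negative at some point of $\Omega$.

Let $\lambda$ be the largest eigenvalue of $H=\sum_\omega c_\omega A_\omega$, with unit eigenvector $\psi$. Among products of unit vectors, choose $\phi=\phi_1\otimes\cdots\otimes\phi_K$ to maximize $|\langle\phi,\psi\rangle|$. The maximum $\gamma$ exists by compactness. It is positive because product vectors span the space. Adjust the phase so that $\langle\phi,\psi\rangle=\gamma$.

Each $A_\omega\phi$ is again a product vector, so maximality gives $|\langle A_\omega\phi,\psi\rangle|\leq\gamma\|A_\omega\phi\|$. It follows that
\begin{align*}
\lambda\gamma=\langle\phi,H\psi\rangle=\sum_\omega c_\omega\langle A_\omega\phi,\psi\rangle\leq\gamma\sum_\omega c_\omega\|A_\omega\phi\|.
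\end{align*}
Put $r_i(u_i|t_i)=\langle\phi_i,M^i_{t_i,u_i}\phi_i\rangle$. As the measurements are projective, $\|A_{\omega,i}\phi_i\|^2=\E_rf_i^2$. Dividing by $\gamma$ and using $\tr(\rho H)\leq\lambda$, we obtain $\sum_\omega c_\omega\Gamma_\omega(r)\geq0$.

In the space of continuous real functions on $\Omega$, the convex cone generated by the $\Gamma_\omega$ is thus disjoint from the open convex cone of strictly negative functions. By the Hahn--Banach theorem, some continuous linear functional is non-negative on the first cone and negative on the second. Such a functional is positive and nonzero. By the Riesz representation theorem it is, after normalization, integration against a probability measure $\mu$. Then $\int\Gamma_\omega\,d\mu\geq0$ for every $\omega$, which is \eqref{eq:finner}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:variance}]
Apply \eqref{eq:finner} to $f_i=\exp(\zeta g_i)$ with $\zeta\in\R$. The outputs are independent under $r$, so
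\begin{align*}
\E_q\exp(\zeta G)\leq\int\big(\E_r\exp(2\zeta G)\big)^{1/2}d\mu(r).
\end{align*}
As $\zeta\to0$, the left side is $1+\zeta\E_qG+\frac{\zeta^2}2\E_qG^2+O(|\zeta|^3)$. The integrand is
\begin{align*}
1+\zeta\E_rG+\frac{\zeta^2}2\big(\E_rG^2+\Var_rG\big)+O(|\zeta|^3),
\end{align*}
uniformly in $r$ because $G$ is bounded. Since $\zeta$ may have either sign, the first-order terms agree. This is \eqref{eq:mean}. Comparing the second-order terms then gives \eqref{eq:second}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:ring}]
We use $\ell$ parallel copies of the magic square game, as recalled in Section \ref{sec:literature}. A player's \emph{label} is the string of $\ell$ bits that its answer assigns to the $\ell$ intersection cells. The label is a function of that answer and of both players' questions. Entangled players can make their labels agree with certainty. We choose $\ell$ so large that local players achieve agreement with probability at most $\delta/K$.

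Arrange $K$ independent instances of this repeated game on a ring, with indices taken modulo $K$. In instance $j$, sender $j$ is the row player and sender $j+1$ is the column player. Denote their labels by $w_j$ and $w'_j$. The state $e_i$ consists of the two questions to sender $i$, and the setting $x_i$ consists of its two answers. The hidden state $e_0$ consists of independent uniformly random functions $h_j:\{0,1\}^\ell\to\{-1,1\}$. Define unit vectors in $\R^K$ by
\begin{align*}
v_i(e,x_i)=\tfrac1{\sqrt2}\big(h_i(w_i)\,b_i+h_{i-1}(w'_{i-1})\,b_{i-1}\big).
\end{align*}
The $j$-th coordinate of $V$ is $(a_jh_j(w_j)+a_{j+1}h_j(w'_j))/\sqrt2$. The $h_j$ are independent of the questions and of the senders' outputs. Averaging over them gives
\begin{align*}
\E|V|^2=\sum_j\E\Big[\frac{a_j^2+a_{j+1}^2}2+a_ja_{j+1}\mathbf 1\{w_j=w'_j\}\Big].
\end{align*}
Entangled senders reach $2K$ by winning every instance and using amplitudes $1$. A local correlation induces a local strategy in each instance, because the questions of the other instances can be treated as common randomness. Its power is therefore at most $K+\delta$.
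\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:ns}]
Let $Q\geq K$ be a power of two, and fix distinct $\alpha_1,\ldots,\alpha_K\in\F_Q$. The states $e_1,\ldots,e_K$ are independent and uniform in $\F_Q$, and there is no hidden state. Write $e_{-i}=(e_l)_{l\neq i}$.

Let $\mathbf X_i$ be the vector space of functions $\F_Q^{[K]\setminus\{i\}}\to\F_2$ spanned by the functions that ignore at least one of their arguments. For $K=2$ these are the constants. Define
\begin{align*}
v_i(e,x_i)=(-1)^{\Tr(\alpha_ie_1\cdots e_K)+x_i(e_{-i})}.
\end{align*}

\emph{Local correlations.} It suffices to consider deterministic strategies. For $i\neq j$ we can then write
\begin{align*}
a_iv_i\,a_jv_j=(-1)^{\Tr((\alpha_i+\alpha_j)e_1\cdots e_K)}\prod_{l=1}^Kg_l(e),
\end{align*}
where $|g_l|\leq1$ and $g_l$ does not depend on $e_l$. Indeed, each summand of $x_i(e_{-i})$ ignores some $e_l$ with $l\neq i$, even though the choice of $x_i$ depends on $e_i$. The amplitude $a_i$ ignores $e_j$. The same holds with $i$ and $j$ exchanged. Since $\alpha_i+\alpha_j\neq0$, Lemma \ref{lem:cylinder} in the appendix gives
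\begin{align*}
\Pi_\loc\leq K+K(K-1)\Big(\frac{K-1}Q\Big)^{2^{-K}}.
\end{align*}
This is at most $K+\delta$ for large $Q$.

\emph{A no-signalling correlation.} Given $e$, let $Y_i=\{y\in\F_Q^K:y_i=e_i\}$. Let $Z$ be the set of points that lie on at least two of these hyperplanes. Identify a setting $x_i$ with the function
\begin{align*}
F_i:Y_i\to\F_2,\qquad F_i(y)=\Tr(\alpha_iy_1\cdots y_K)+x_i(y_{-i}).
\end{align*}
Call the functions of this form \emph{admissible}. Both admissibility and the identification depend only on $e_i$.

We claim that every function on $Z\cap Y_i$ has exactly one admissible extension to $Y_i$. By translation, it suffices to prove this with $\mathbf X_i$ in place of the admissible functions. For $l\neq i$, let $R_l$ act on functions of $y_{-i}$ by substituting $e_l$ for $y_l$. These operators commute and are idempotent. Put
\begin{align*}
\Phi=1-\prod_{l\neq i}(1-R_l).
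\end{align*}
Expanding the product shows that $\Phi g$ belongs to $\mathbf X_i$ and depends only on the values of $g$ on $Z\cap Y_i$. It agrees with $g$ on that set, because $R_l\Phi=R_l$ for every $l\neq i$. This proves existence. Moreover, $1-R_l$ annihilates the functions that ignore $y_l$. Hence $\Phi g=g$ for $g\in\mathbf X_i$, which proves uniqueness.

The correlation draws a uniformly random function $F:Z\to\F_2$. It gives sender $i$ the admissible extension $F_i$ of $F|_{Z\cap Y_i}$, and the amplitude $1$. Since $e\in Z$, all signals equal $(-1)^{F(e)}$. The power is thus $K^2$.

Finally, let $I\subset[K]$. By the claim, the functions on $Z\cap\bigcup_{i\in I}Y_i$ correspond bijectively to the tuples $(F_i)_{i\in I}$ of admissible functions that agree on all intersections $Y_i\cap Y_j$ with $i,j\in I$. The outputs of the senders in $I$ are therefore uniform on the set of such tuples. This set depends only on $(e_i)_{i\in I}$, so the correlation is no-signalling.
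\end{IEEEproof}

\section{Conclusion}
On the Gaussian channels studied here, entanglement can enable communication that no classical code achieves. It can do so only when the jammer's power is at most twice the classical threshold. The extremal gain is approached with entangled pairs alone, and genuinely multipartite entanglement does not increase it. For $K\geq3$ the bound does not follow from the no-signalling principle, which permits a factor $K$.

We have not decided the boundary case $\Lambda=\Pi_*$, nor determined the rate region below the threshold. The channels that approach the factors $2$ and $K$ are specially constructed, and the gain under standard fading laws remains to be computed. Our proof also uses the tensor-product structure and does not cover commuting-operator strategies.

\section{Appendix}
\subsection{On the games used in this work}\label{sec:literature}
For uniform bits $e_1,e_2$ and outputs $a_1,a_2\in\{-1,1\}$, the maximum of $\E[(-1)^{e_1e_2}a_1a_2]$ is $\frac12$ over local, $\frac1{\sqrt2}$ over entangled, and $1$ over no-signalling correlations \cite{chsh,tsirelson,pr}. Allowing the output $0$ changes nothing, since it can be replaced by a private uniform sign. This gives the values stated after \eqref{eq:example}.

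In the magic square game, one player receives a uniform row of a $3\times3$ array and the other an independent uniform column. The first fills the row with bits of even parity, and the second fills the column with bits of odd parity. They win if they agree on the intersection cell. Two maximally entangled qubit pairs allow them to win with certainty, whereas local players win with probability at most $\frac89$ \cite{mermin,peres,bbt-telepathy}.

Raz's theorem \cite{raz} states that if a finite two-player game has local value less than one, then the local probability of winning all of $\ell$ parallel copies decays exponentially in $\ell$. Lemma \ref{lem:ring} uses only that this probability tends to zero.

\subsection{Proofs of two elementary estimates}
\begin{lemma}\label{lem:truncation}
Given $v_{\max},\eta,\beta>0$, the inequalities \eqref{eq:T1} and \eqref{eq:T2} hold for all sufficiently large $B$, all $s\in\R^D$ and all $|v|\leq v_{\max}$.
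\end{lemma}
\begin{IEEEproof}
For all vectors $s,w$,
\begin{align*}
\tfrac12\big(T(s+w)+T(s-w)\big)\geq\min\{|w|^2,\tfrac B2\}\geq|w|^2-\tfrac2B|w|^4.
\end{align*}
If neither term is truncated, the first inequality follows from the parallelogram law. Otherwise the left side is at least $B/2$. The vector $w=\eps v+z$ has a symmetric distribution, second moment $|v|^2+\sigma^2$, and fourth moment at most $\E(v_{\max}+|z|)^4$. This gives \eqref{eq:T1} for large $B$.

Now assume $\sqrt B\geq2v_{\max}$, and put
\begin{align*}
\Delta(w)=\tfrac12\big(T(w+v)+T(w-v)\big)-T(w).
\end{align*}
If $|w|\leq\sqrt B/2$, no truncation occurs and $\Delta(w)=|v|^2$. Otherwise $4|w|^2/B>1$. As $T$ is $2\sqrt B$-Lipschitz, we then have
\begin{align*}
|v|^2-\Delta(w)\leq v_{\max}^2+2v_{\max}\sqrt B\leq\tfrac52v_{\max}\sqrt B.
\end{align*}
In both cases $\Delta(w)\geq|v|^2-10v_{\max}B^{-1/2}|w|^2$. Taking $w=s+z$ and averaging gives \eqref{eq:T2} once $10v_{\max}B^{-1/2}\leq\beta$.
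\end{IEEEproof}

The last estimate is an instance of the method of Babai, Nisan and Szegedy \cite{bns}.

\begin{lemma}\label{lem:cylinder}
Let $e$ be uniform in $\F_Q^K$ and let $\alpha\in\F_Q$ be nonzero. For each $l\in[K]$, let $g_l:\F_Q^K\to[-1,1]$ be a function that does not depend on $e_l$. Then
\begin{align*}
\Big|\E\,(-1)^{\Tr(\alpha e_1\cdots e_K)}\prod_lg_l(e)\Big|^{2^K}\leq\frac{K-1}Q.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $e^0,e^1$ be independent copies of $e$. Every real function $F$ satisfies
\begin{align*}
\Big|\E\,F\prod_lg_l\Big|^{2^K}\leq\E\prod_{\omega\in\{0,1\}^K}F(e_1^{\omega_1},\ldots,e_K^{\omega_K}).
\end{align*}
This is clear for $K=1$. For larger $K$, apply the Cauchy--Schwarz inequality in $e_1,\ldots,e_{K-1}$. This removes $g_K$ and duplicates $e_K$. For fixed $e_K^0,e_K^1$ one obtains an expression of the same form in $K-1$ variables, with $F(\cdot,e_K^0)F(\cdot,e_K^1)$ in place of $F$. Jensen's inequality and induction complete the step.

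For $F=(-1)^{\Tr(\alpha e_1\cdots e_K)}$, the right side is $\E(-1)^{\Tr(\alpha d_1\cdots d_K)}$ with independent uniform $d_l=e_l^0+e_l^1$. Averaging over $d_K$ shows that it equals $\mathbb P(d_1\cdots d_{K-1}=0)\leq(K-1)/Q$.
\end{IEEEproof}

\end{document}
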